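\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{A Simple Proof of the Optimized Losses of the Locally Differentially Private Count-Mean Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Pan's formulas for the optimized worst-case mean squared error (MSE), $l_2$ loss, and $l_1$ bound of the private Count-Mean Sketch (CMS) with randomized response. Each client contributes one of two numbers to an estimate, and it follows that the MSE is a constant plus two terms whose product does not depend on the hash range. All the formulas then come from one AM--GM inequality, applied at frequency $\min\{f^*,1/2\}$ for a prior bound $f^*$ and at frequency $1/d$ for a dictionary of size $d$. No derivative is taken. We also bound the effect of rounding the hash range, and we obtain logarithmic communication without any analysis of imperfect hashing.
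\end{abstract}

\section{Introduction}

The frequency of a value is the fraction of a dataset that equals it. Under Local Differential Privacy (LDP) \cite{ldp}, every client randomizes its value before reporting it, so a server can only estimate frequencies. When the set of possible values (the dictionary) is large, the difficulty is to keep both the error and the reports small.

The private Count-Mean Sketch (CMS) \cite{apple} hashes each value into $m$ buckets and perturbs the bucket. Pan \cite{pan} determined the best $m$ when the perturbation is randomized response (CMS+RR). For $n$ clients, dictionary size $d$, and privacy factor $\epsilon$, the optimized losses satisfy
\begin{gather*}
\widehat{MSE}=\frac{e^{\epsilon/2}}{n(e^{\epsilon/2}-1)^2},\\
l_2\sim\frac{4de^{\epsilon}}{n(e^{\epsilon}-1)^2}\quad(d\gg e^\epsilon),
\qquad l_1\le\sqrt{d\,l_2}.
\end{gather*}
The full result, Theorems 3.6 and 3.8 of \cite{pan}, allows any prior upper bound $f^*$ on the frequencies and any finite $d$.

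This paper proves the full result from one inequality. Section~\ref{sec:var} writes the MSE in a form whose minimum at a fixed frequency can be read off. Both optimization problems (Section~\ref{sec:opt}) then turn out to be problems at a fixed frequency: $\min\{f^*,1/2\}$ for the worst-case MSE, and $1/d$ for the $l_2$ loss. The complete proof is Appendices~\ref{app:var} and~\ref{app:opt}.

The remaining sections are not needed for that proof. The formulas of \cite{pan} are minima over real $m$, and Section~\ref{sec:round} shows what holds after rounding. Section~\ref{sec:hash} proves the communication bound, and Section~\ref{sec:conn} recovers the comparison with RAPPOR. Section~\ref{sec:disc} compares the argument with the earlier ones.

\subsection{Previous Work}

RAPPOR \cite{rappor} perturbs the bits of an encoded value separately, and Apple's CMS \cite{apple} combines such a perturbation with randomly chosen hash functions. Wang et al.\ \cite{wang} gave a variance formula for all ``pure'' protocols. These include local hashing, which is CMS+RR, and they optimized its range at frequency zero. Their work is the closest to ours: Lemma~\ref{lem:two} is their formula in different coordinates, and our factorization $e^\epsilon=st$ is the split of the privacy budget that they describe for unary encoding. Feldman and Talwar \cite{ft} used pairwise independence to compress RAPPOR to logarithmic length. Pan \cite{pan} obtained the theorems reproved here, by differentiation. Jiang et al.\ \cite{jiang} tuned a generalized CMS to one target frequency by numerical search. Fang et al.\ \cite{fang} retuned local hashing after averaging the variance over the dictionary, which amounts to evaluating it at frequency $1/d$. More recently, Pan \cite{pan26} studied the optimal $l_2$ loss over general LDP mechanisms and showed that CMS approaches it; we optimize only within CMS. Our tools are classical: the variance of a two-valued variable (the equality case of \cite{bd}), the least favorable parameter of minimax theory \cite{lc}, and the hashing argument of Carter and Wegman \cite{cw}. We prove what we use from each.

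\section{Background}

\subsection{Local Differential Privacy (LDP)}

Throughout, $\epsilon>0$ and $\lambda=e^\epsilon$.

\begin{definition}
A mechanism $M$ is $\epsilon$-LDP if $Pr(M(y)=z)\le\lambda\,Pr(M(y')=z)$ for all inputs $y,y'$ and outputs $z$.
\end{definition}

Randomized response (RR) turns $y\in[m]$ into $z\in[m]$ with
\[
Pr(z=v)=\frac{1+(\lambda-1)\mathbf 1\{v=y\}}{\lambda+m-1}.
\]
This formula shows that RR is $\epsilon$-LDP, and that the decoded vector
\begin{equation}\label{eq:dec}
\hat y[v]=\frac{(\lambda+m-1)\mathbf 1\{z=v\}-1}{\lambda-1}
\end{equation}
satisfies
\begin{equation}\label{eq:unb}
E[\hat y[v]]=\mathbf 1\{v=y\}.
\end{equation}

\subsection{Frequency Estimation}

A dataset consists of fixed values $X^{(1)},\dots,X^{(n)}\in[d]$, where $d\ge2$, and $f(x)$ is the fraction equal to $x$. For an estimator $\hat f$, let $MSE(\hat f(x))=E[(\hat f(x)-f(x))^2]$ and
\begin{align*}
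l_1&=\max\sum_{x\in[d]}E|\hat f(x)-f(x)|,\\
l_2&=\max\sum_{x\in[d]}MSE(\hat f(x)),
\end{align*}
with maxima over datasets of size $n$. The worst-case MSE, written $\widehat{MSE}$, is the largest MSE of a value whose frequency is only known to lie in $[0,f^*]$. Taking $f^*=1$ expresses no prior knowledge.

\section{Revisit Count-Mean Sketch}

Fix an integer $m\ge2$ and a distribution of hash functions $h:[d]\to[m]$ such that
\begin{equation}\label{eq:coll}
Pr(h(x)=h(x'))=1/m\qquad\text{for all }x\ne x'.
\end{equation}
This is the condition called pairwise independence in \cite{pan}. CMS has three steps.

1. Client $i$ draws a hash function $h_i$, perturbs $h_i(X^{(i)})$, and reports the result together with $h_i$. Different clients act independently.

2. The server decodes each report into a vector $\hat y^{(i)}$. CMS+RR uses Eq.~\eqref{eq:dec}.

3. For a value $x$, the server averages the \emph{scores} $T_i$:
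\begin{equation}\label{eq:est}
\hat f(x)=\frac1n\sum_{i\in[n]}T_i,\qquad
T_i=\frac{m\,\hat y^{(i)}[h_i(x)]-1}{m-1}.
\end{equation}

This is the estimator of \cite{pan}. As $h_i$ does not depend on the data, a report is $\epsilon$-LDP whenever the perturbation is.

\subsection{Expectation and Variance}\label{sec:var}

A noiseless score would be $0$ or $1$. The error is determined by how far the actual scores overshoot these two numbers.

\begin{lemma}\label{lem:two}
Suppose the decoder satisfies Eq.~\eqref{eq:unb} and every score lies in $\{-\alpha,1+\beta\}$. Then $\hat f(x)$ is unbiased, and
\begin{equation}\label{eq:two}
n\,MSE(\hat f(x))=\alpha\beta+(1-f(x))\alpha+f(x)\beta.
\end{equation}
\end{lemma}

From now on, write
\[
t=m-1,\qquad s=\lambda/t,
\]
and, for a frequency $\phi\in[0,1]$,
\[
a_\phi=1+(\lambda-1)\phi,\qquad b_\phi=1+(\lambda-1)(1-\phi).
\]

\begin{theorem}\label{thm:var}
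CMS+RR has $MSE(\hat f(x))=V(f(x),t)/n$, where
\begin{equation}\label{eq:V}
V(\phi,t)=\frac{2\lambda+a_\phi t+b_\phi s}{(\lambda-1)^2}.
\end{equation}
\end{theorem}

\noindent Appendix~\ref{app:var} proves both statements.

\subsection{Optimizing CMS}\label{sec:opt}

Since $V$ is affine in $\phi$ and the $d$ frequencies of any dataset average to $1/d$, the two losses are
\begin{equation}\label{eq:loss}
\widehat{MSE}=\frac1n\max_{0\le\phi\le f^*}V(\phi,t),\qquad
l_2=\frac dn\,V(1/d,t).
\end{equation}
We adopt two conventions from the proof in \cite{pan}. First, the unknown frequency ranges over all of $[0,f^*]$. This gives the maximum over admissible datasets of size $n$ whenever the frequencies $0$ and $f^*$ can occur, as they can for $f^*=1$, and an upper bound otherwise. Second, Eq.~\eqref{eq:loss} is minimized over real $m>1$, and the algorithm uses the integer closest to the minimizer $m^*$.

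\begin{theorem}[{\cite[Theorem 3.6]{pan}}]\label{thm:mse}
Let
\[
\Delta_{MSE}=e^{\epsilon/2}\sqrt{[(1-f^*)e^\epsilon+f^*][f^*e^\epsilon+1-f^*]}.
\]
For $0\le f^*\le\frac12$, the minimum of $\widehat{MSE}$ and its unique minimizer are
\[
\frac{2(\Delta_{MSE}+e^\epsilon)}{n(e^\epsilon-1)^2},\qquad
m^*=1+\frac{\Delta_{MSE}}{f^*e^\epsilon+1-f^*}.
\]
For $\frac12<f^*\le1$, they are
\[
\frac{e^{\epsilon/2}}{n(e^{\epsilon/2}-1)^2},\qquad m^*=1+e^{\epsilon/2}.
\]
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.8]{pan}}]\label{thm:l2}
Let
\[
\Delta_l=e^{\epsilon/2}\sqrt{(e^\epsilon+d-1)(de^\epsilon-e^\epsilon+1)}.
\]
The minimum of $l_2$ and its unique minimizer are
\[
l_2^*=\frac{2(\Delta_l+de^\epsilon)}{n(e^\epsilon-1)^2},\qquad
m^*=1+\frac{\Delta_l}{e^\epsilon+d-1}.
\]
Moreover $l_1\le\sqrt{d\,l_2}$, and this bound takes its minimum $\sqrt{d\,l_2^*}$ at the same $m^*$.
\end{theorem}

\begin{corollary}[{\cite[Corollary 3.4]{pan}}]\label{cor:large}
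As $e^\epsilon/d\to0$, the minimizer in Theorem~\ref{thm:l2} satisfies $m^*\sim1+e^\epsilon$, and
\[
l_2^*\sim\frac{4de^\epsilon}{n(e^\epsilon-1)^2},\qquad
\sqrt{d\,l_2^*}\sim\frac{2de^{\epsilon/2}}{\sqrt n\,(e^\epsilon-1)}.
\]
\end{corollary}

\noindent Appendix~\ref{app:opt} proves all three. It also shows that $m^*\ge1+e^{\epsilon/2}>2$, so the closest integer is always a valid hash range.

\subsection{Rounding the Hash Range}\label{sec:round}

Because the minimizer is unique, an integer range attains the values above exactly when $m^*$ is an integer. For example, with $e^\epsilon=2$ and $f^*=1$, the minimum is $(4+3\sqrt2)/n\approx8.24/n$, whereas the closest integer $m=2$ gives $9/n$. The equalities in \cite{pan} therefore have to be read before rounding.

The cost of rounding is easy to bound. Let $t$ be an integer closest to $t^*=m^*-1>1$, and put $\rho=\max\{t/t^*,t^*/t\}$. Replacing $t^*$ by $t$ multiplies each of the three positive terms in Eq.~\eqref{eq:V} by at most $\rho$, whatever $\phi$ is. From $|t-t^*|\le\frac12$ we get $\rho\le t^*/(t^*-\frac12)$, which is at most $\frac32$ if $t^*\ge\frac32$. If $t^*<\frac32$, then $t=1$ and $\rho=t^*<\frac32$. This gives:

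\begin{theorem}
In Theorems~\ref{thm:mse} and~\ref{thm:l2}, using the integer closest to $m^*$ increases $\widehat{MSE}$ and $l_2$, respectively, by a factor of at most
\[
\min\Bigl\{\frac32,\;1+\frac1{2m^*-3}\Bigr\}.
\]
\end{theorem}

\subsection{Unbiased CMS with Exact Hashing}\label{sec:hash}

In \cite{pan}, a uniformly random affine function over a finite field is reduced modulo $m$. In general this satisfies Eq.~\eqref{eq:coll} only approximately, so a second estimator and a further error analysis are required. Both can be avoided by changing the probability of the constant functions.

Let $N=2^{\lceil\log_2d\rceil}$. Label the elements of $\mathbb F_N$ by $0,\dots,N-1$, view $[d]$ as a subset of $\mathbb F_N$, and set
\[
h(x)=\operatorname{label}(u+wx)\bmod m.
\]
Here $u$ is uniform in $\mathbb F_N$. Independently, $w$ is zero with probability $\theta$, and is otherwise a uniform nonzero element.

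Fix $x\ne x'$. As in \cite{cw}, the map $(u,w)\mapsto(u+wx,u+wx')$ is a bijection from the pairs with $w\ne0$ to the pairs of distinct field elements. Given $w\ne0$, the collision probability is therefore the fraction $c$ of pairs of distinct labels that are congruent modulo $m$. It does not depend on $x,x'$. Each label is congruent to at most $(N-1)/m$ of the other $N-1$ labels, so $c\le1/m$. Thus
\[
\theta=\frac{1/m-c}{1-c}
\]
is a probability, and the overall collision probability is $\theta+(1-\theta)c=1/m$. As $\theta$ is rational, this is uniform sampling from a finite list of functions with repetitions. A client sends $u$, $w$, and its perturbed bucket, which proves:

\begin{theorem}
For all integers $d,m\ge2$, CMS+RR can be run with Eq.~\eqref{eq:coll} holding exactly and with $2\lceil\log_2d\rceil+\lceil\log_2m\rceil$ bits per client, including the hash function.
\end{theorem}

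\section{Connection with Existing Frequency Estimators}\label{sec:conn}

\subsection{Local Hashing}

Binary and optimized local hashing \cite{wang} correspond to $t=1$ and $t=\lambda$. Eq.~\eqref{eq:V} gives
\[
V(\phi,1)=\Bigl(\frac{\lambda+1}{\lambda-1}\Bigr)^2-\phi,\quad
V(\phi,\lambda)=\frac{4\lambda}{(\lambda-1)^2}+\phi.
\]
The first is least precise on rare values and the second on common ones. Between them, $t=\sqrt\lambda$ is equally precise at every frequency.

\subsection{RAPPOR}

The other perturbations considered in \cite{pan} are symmetric and asymmetric RAPPOR. Take $t_0=\sqrt\lambda$ for the former and $t_0=\lambda$ for the latter. Each reports one bit per bucket. The bit is $1$ with probability $p=\lambda/(\lambda+t_0)$ for the true bucket and $q=1/(1+t_0)$ for the others. The decoder $(\text{bit}-q)/(p-q)$ satisfies Eq.~\eqref{eq:unb}. Its values are $-\alpha$ and $1+\beta$, where
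\[
\alpha=\frac{1+\lambda/t_0}{\lambda-1},\qquad\beta=\frac{1+t_0}{\lambda-1}.
\]
These are the overshoots of CMS+RR at $t=t_0$; see Eq.~\eqref{eq:ab}. Forming the score in Eq.~\eqref{eq:est} enlarges them to $(m\alpha+1)/(m-1)$ and $m\beta/(m-1)$. Since Eq.~\eqref{eq:two} increases in both overshoots, we obtain:

\begin{corollary}
The MSE of CMS with either RAPPOR variant exceeds $V(f(x),t_0)/n$ for every $m$, and tends to it as $m\to\infty$. In particular, its $\widehat{MSE}$ and $l_2$ exceed the minima in Theorems~\ref{thm:mse} and~\ref{thm:l2}.
\end{corollary}

\section{Discussion}\label{sec:disc}

The proof in \cite{pan} first computes the variance of a general CMS by expanding over hash functions and pairs of clients, and then specializes it to RR. For the worst-case MSE, it differentiates at frequencies $0$ and $1$, solves for the crossing of the two curves, and divides the range of $m$ accordingly. It then differentiates at $f^*$ and checks which part contains the stationary point. The $l_2$ loss takes another expansion and a fourth derivative. Quoting the formula of \cite{wang} would shorten the variance computation, but would leave the optimization to be done.

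In the present proof, the variance comes from the two values of a score. The four derivatives, the crossing equation, and the division of the range are replaced by Eq.~\eqref{eq:amgm} and the sign of $t-s$. The argument also explains the threshold $f^*=\frac12$. Eq.~\eqref{eq:V} is unchanged when $(\phi,t)$ is exchanged with $(1-\phi,s)$. The sketch tuned to frequency $\frac12$ thus has $t=s$, so its error is the same at all frequencies, and weakening the prior bound beyond $\frac12$ costs nothing.

\section{Conclusion}

The optimized worst-case MSE and $l_2$ loss of CMS+RR come from a single formula evaluated at $\min\{f^*,1/2\}$ and at $1/d$, and that formula is an instance of AM--GM. The MSE expression behind it holds exactly for every integer hash range, with reports of logarithmic length.

\appendices

\section{Derivation of the Expectation and Variance}\label{app:var}

By Eqs.~\eqref{eq:unb} and~\eqref{eq:coll}, the mean of $\hat y^{(i)}[h_i(x)]$ is $1$ if $X^{(i)}=x$ and $1/m$ otherwise. Hence $T_i$ has mean $\mu_i=\mathbf 1\{X^{(i)}=x\}$, and $\hat f(x)$ is unbiased. Taking expectations in the identity $(T_i+\alpha)(1+\beta-T_i)=0$ gives
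\[
Var(T_i)=(\mu_i+\alpha)(1+\beta-\mu_i).
\]
This is $\alpha\beta+\beta$ for the $nf(x)$ clients holding $x$, and $\alpha\beta+\alpha$ for the rest. The scores are independent, so their variances add, and Lemma~\ref{lem:two} follows. \qed

For RR, Eq.~\eqref{eq:dec} takes the values $-1/(\lambda-1)$ and $1+t/(\lambda-1)$. By Eq.~\eqref{eq:est}, the scores are $-\alpha$ and $1+\beta$ with
\begin{equation}\label{eq:ab}
\alpha=\frac{1+s}{\lambda-1},\qquad\beta=\frac{1+t}{\lambda-1}.
\end{equation}
Put $\phi=f(x)$ and multiply the right side of Eq.~\eqref{eq:two} by $(\lambda-1)^2$. Since $st=\lambda$, the result is
\begin{multline*}
(1+s)(1+t)+(\lambda-1)\bigl[1+(1-\phi)s+\phi t\bigr]\\
=2\lambda+a_\phi t+b_\phi s,
\end{multline*}
which is Theorem~\ref{thm:var}. \qed

\section{Proof of the Optimized Losses}\label{app:opt}

Let $\Delta_\phi=\sqrt{\lambda a_\phi b_\phi}$. The terms $a_\phi t$ and $b_\phi s$ have product $\Delta_\phi^2$ for every $t>0$. By AM--GM,
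\begin{equation}\label{eq:amgm}
V(\phi,t)\ge\frac{2(\lambda+\Delta_\phi)}{(\lambda-1)^2},
\end{equation}
with equality exactly when $a_\phi t=b_\phi s$, that is, at $t_\phi=\Delta_\phi/a_\phi$. If $\phi\le\frac12$, then $a_\phi\le b_\phi$, so this minimizer has $t\ge s$ (equivalently $t_\phi\ge\sqrt\lambda$), with equality when $\phi=\frac12$.

\emph{Worst-case MSE.} Let $\psi=\min\{f^*,\frac12\}$. As a function of $\phi$, $V(\phi,t)$ is affine with slope $(t-s)/(\lambda-1)$. Thus $V(\cdot,t_\psi)$ is nondecreasing, and it is constant if $\psi=\frac12$. Consequently, for all $\phi\in[0,f^*]$ and all $t\ne t_\psi$,
\[
V(\phi,t_\psi)\le V(\psi,t_\psi)<V(\psi,t).
\]
Since $\psi\in[0,f^*]$, the first inequality says that the worst case of $t_\psi$ is $V(\psi,t_\psi)$. The second says that every other $t$ has a larger worst case.

It remains to read off the values from Eq.~\eqref{eq:amgm}. If $\psi=f^*$, then $\Delta_\psi=\Delta_{MSE}$ and $a_\psi=f^*\lambda+1-f^*$. If $\psi=\frac12$, then $t_\psi=\sqrt\lambda$ and $2(\lambda+\Delta_\psi)=\sqrt\lambda(\sqrt\lambda+1)^2$, so $V(\psi,t_\psi)=\sqrt\lambda/(\sqrt\lambda-1)^2$. This is Theorem~\ref{thm:mse}. \qed

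\emph{The $l_2$ and $l_1$ losses.} By Eq.~\eqref{eq:loss}, we apply Eq.~\eqref{eq:amgm} at $\phi=1/d$. There $d\,a_\phi=\lambda+d-1$ and $d\,b_\phi=d\lambda-\lambda+1$, so $d\,\Delta_\phi=\Delta_l$. This gives the stated $l_2^*$ and $m^*$. On every dataset, Cauchy--Schwarz gives
\[
\sum_xE|\hat f(x)-f(x)|\le\sum_x\sqrt{MSE(\hat f(x))}\le\sqrt{d\,l_2},
\]
which completes Theorem~\ref{thm:l2}. \qed

Finally, if $\lambda/d\to0$, then $a_{1/d}\to1$ and $b_{1/d}/\lambda\to1$. Hence $\Delta_{1/d}\sim\lambda$ and $t_{1/d}\sim\lambda$, and Corollary~\ref{cor:large} follows. \qed

\end{document}
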